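# Query Lower Bounds and a Separation for Learning with Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Klivans, Patel, Stavropoulos and Vasilyan [KPSV26] proved that distribution-free TDS learning and PQ learning are equivalent, and that polynomially many membership queries make halfspaces efficiently learnable in both models. We show how far these results can be pushed when queries are counted.

Our main result is a black-box reduction that removes queries. Up to polynomial losses in time and accuracy, a TDS learner for halfspaces in $\mathbb R^n$ with $q$ queries, $\sqrt n\lesssim q\lesssim n/\log n$, yields a query-free learner in dimension $\Omega((n/q)^2)$. Hence no polynomial-time learner uses $n^{1-\Omega(1)}\mathrm{polylog}(1/\varepsilon)$ queries unless DNFs are efficiently PAC learnable. If LWE is exponentially hard, a second reduction raises the bound to $n\log(1/\varepsilon)$, up to $\log\log(1/\varepsilon)$ factors, for $2^{-n}\le\varepsilon\le n^{-8}$. For efficient statistical query learners, with $\varepsilon\le n^{-2}$ and margin $(\varepsilon/n)^2$, we prove unconditionally that $\Theta(n\log(1/\varepsilon))$ membership queries are necessary and sufficient.

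We also show that the equivalence cannot preserve the number of queries. Under the decisional linear assumption, for every $\delta>0$ there is a class that is efficiently TDS learnable with $O(n^\delta)$ queries, while efficient PQ learning needs more than $n$.

## 1 Introduction

In learning with distribution shift, labeled examples come from a training distribution $P$, while predictions are scored on a test distribution $Q$ seen only through unlabeled examples. If $Q$ is arbitrary, the learner needs a way to decline. A *PQ learner* [GKKM20] may abstain on individual points, provided it rarely does so under $P$. A *TDS learner* [KSV24a] may reject the whole test distribution, provided it accepts when $Q=P$.

Klivans, Patel, Stavropoulos and Vasilyan [KPSV26] proved two theorems about the distribution-free versions of these models. The first converts any TDS learner into a PQ learner. With [KK21], it makes TDS learning of halfspaces at least as hard as PAC learning of DNFs. The second shows that $\widetilde O(n^3\log(1/\varepsilon))$ membership queries, all asked before the test data arrive, give a polynomial-time PQ learner for halfspaces in $\mathbb R^n$.

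A query requires someone to label a synthetic point, so it can cost far more than a sample. This suggests two questions. How many queries does it take to remove the hardness? And does a TDS learner with few queries yield a PQ learner with few queries? Both questions are computational, since with unlimited time one needs only polynomially many samples and no queries [GKKM20].

### 1.1 Our Main Result

We show that a learner with few queries contains a learner with none (Theorem 3.1). From a $q$-query TDS learner for halfspaces in $\mathbb R^n$, we obtain a query-free TDS learner in dimension $d\lesssim n$ whenever
$$q\lesssim \frac{n}{\sqrt d+\log n}\qquad\text{or}\qquad q\lesssim\frac{n\log B}{d}.$$
Here $B\ge q^2$ is a large parameter. The error grows by a factor $O(nd)$ in the first case and $O(nB)$ in the second, and the running time grows polynomially. The reduction is unconditional and has the following consequences, which carry over to PQ learners.

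- Unless DNFs are PAC learnable in polynomial time, no polynomial-time learner uses $n^{1-\delta}\mathrm{polylog}(1/\varepsilon)$ queries, for any $\delta>0$.
- If Learning with Errors (LWE) is exponentially hard, polynomial time requires $\Omega\big(n\log\frac1\varepsilon/(\log\log\frac1\varepsilon)^2\big)$ queries for $2^{-n}\le\varepsilon\le n^{-8}$.
- Under the same assumption and at a suitable inverse-polynomial error, $n/k$ queries force time $2^{\Omega(k)}$ for $\log n\lesssim k\lesssim\sqrt n$.

For statistical query (SQ) learners we need no assumption, and we determine the answer up to a constant (Theorem 4.1). Consider halfspaces with margin $(\varepsilon/n)^2$ and learners of polynomial SQ complexity. The optimal number of membership queries is $\Theta(n\log(1/\varepsilon))$, for PQ learning when $\varepsilon\le n^{-\Omega(1)}$ and for TDS learning when $\varepsilon\le n^{-2}$. The lower bound even allows arbitrary yes/no questions about the target.

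### 1.2 Separating TDS and PQ Learning with Queries

The second question has a negative answer under cryptographic assumptions (Theorem 5.2). We construct a class on $\mathrm{poly}(n)$-bit inputs with a polynomial-time, distribution-free TDS learner that makes $O(\lambda)$ queries, where $\lambda$ is the key length of a pseudorandom function. Every polynomial-time PQ learner for this class needs more than $n$ queries, even at constant error.

The decisional linear assumption allows $\lambda=n^\delta$. If exponentially secure pseudorandom functions also exist, any $\lambda=\omega(\log n)$ works and the gap is nearly exponential. This is the smallest possible order of $\lambda$, because $O(\log n)$ queries can always be removed (Appendix A).

### 1.3 Technical Overview

**Removing queries.** After an ordinary PAC learning step, we may assume that all training points are positive. The remaining task is to detect negative test points. We embed many copies of the $d$-dimensional data in $\mathbb R^n$ and plant the unknown halfspace in one copy, leaving the others entirely positive. If queries cannot detect the planting, we can answer them from a halfspace in which nothing was planted.

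Disjoint copies would hide the planting from only about $n/d$ queries. To reach $n/\sqrt d$, we let the copies overlap: $x$ is embedded as $(x,Ox)$ for one of $d^2$ orthogonal matrices $O$. Planting then amounts to a hidden correlation between two Gaussian vectors, which is invisible to about $\sqrt d$ adaptive measurements per block. Our second embedding masks each block by a term that vanishes only at a secret value in $[B]$, which costs about $\log B$ queries to find.

**The separation.** Each example carries encrypted shares of its label, and queries reveal the keys one bit at a time. Any $n$ shares say almost nothing about the label of a single example. However, a change in the *average* label changes the average of a third of the shares. A constant number of random keys therefore detects a harmful shift, while $n$ keys cannot tell which examples caused it.

### 1.4 Related Work

**Lower bounds under distribution shift.** The hardness results of [KK21, KPSV26] and the SQ lower bounds of [KSV24b, DIKM26] concern learners without membership queries. We know of no earlier polynomial lower bound on the queries needed for efficient TDS or PQ learning of halfspaces, and of no earlier query separation between the two models.

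**Membership queries.** Hopkins, Kane, Lovett and Mahajan [HKLM20] actively learn halfspaces with $O(n\log^2 n\log(n/\varepsilon))$ queries, close to the information-theoretic limit. That limit counts every label, so it does not apply when labeled samples are free. Queries are known to be of little use in several other models [AK95, Fel09, LQ25]. Here they do help, so any elimination theorem must depend on their number.

**Borrowed techniques.** Encoding lattice problems by quadratic thresholds follows [KS09, Tie24], and trading dimension for modulus follows [BLP+13]. Lemma 3.4 is related to lower bounds for adaptive sensing [Ari12, CLS14]. Section 4 combines the orthogonality argument of [BFJ+94] with an encoding argument in the style of [GT00]. Section 5 uses polynomial designs [NW94], consistency proofs for ciphertexts [NY90], and authentication to disable queries [AK95].

## 2 Preliminaries

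**Notation.** We write $P[\phi]=\mathbb E_{x\sim P}\,\phi(x)$. Distances between distributions are in total variation. A halfspace is a function $\mathrm{sign}(w\cdot x-\theta)$, with $\mathrm{sign}(0)=+1$. It is homogeneous if $\theta=0$, and then the margin of $x$ is $|w\cdot x|/(\|w\|\|x\|)$.

We use real arithmetic, as in [KPSV26]. The reductions also apply to Turing machines, since the embeddings are rational and the random reals can be sampled lazily.

### 2.1 TDS and PQ Learning with Queries

A *$q$-query learner* for a class $\mathcal C$ has samples from $P$ labeled by an unknown $f\in\mathcal C$. It adaptively queries $f$ at no more than $q$ points, and only afterwards receives unlabeled samples from $Q$. Both distributions are arbitrary. Time bounds include the time to evaluate the output.

**Definition 2.1 (TDS learning).** An *$\varepsilon$-TDS learner* either rejects, or accepts and outputs $h$. With probability at least $0.98$, both of the following hold: if it accepts then $Q(h\ne f)\le\varepsilon$, and if $Q=P$ then it accepts.

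**Definition 2.2 (PQ learning).** An *$\varepsilon$-PQ learner* outputs $h$ and a $\{0,1\}$-valued selector $g$. With probability at least $0.99$, we have $Q(g=1,\,h\ne f)\le\varepsilon$ and $P(g=0)\le\varepsilon$.

An $\varepsilon$-PQ learner gives a $4\varepsilon$-TDS learner with the same queries: estimate $Q(g=0)$ to within $\varepsilon$, and accept if the estimate is at most $2\varepsilon$. Thus TDS lower bounds transfer to PQ learning.

In the other direction we use the following result. Its hypothesis of failure probability $0.01$ can be met by repetition [KSV24a, Proposition C.1].

**Fact 2.3 ([KPSV26, KK21]).** A query-free $\varepsilon$-TDS learner running in time $T$ yields a query-free $O(\varepsilon)$-PQ learner running in time $\mathrm{poly}(T,1/\varepsilon)$. If halfspaces in $\mathbb R^d$ have a query-free PQ learner running in time $\mathrm{poly}(d,1/\varepsilon)$, then DNFs are PAC learnable in polynomial time.

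## 3 A Reduction That Removes Membership Queries

**Theorem 3.1 (Query elimination).** There is a constant $c>0$ with the following property. Let $\mathcal A$ be a $q$-query $\varepsilon$-TDS learner for homogeneous halfspaces in $\mathbb R^n$ running in time $T$, and let $1\le d\le cn$. Then halfspaces in $\mathbb R^d$ have a query-free $\varepsilon'$-TDS learner running in time $\mathrm{poly}(n,T,1/\varepsilon)$, in either of these cases:

(a) $q\le cn/(\sqrt d+\log n)$ and $\varepsilon'=3nd\varepsilon$;

(b) $q\le cn(\log B)/d$ and $\varepsilon'=6nB\varepsilon$, for an integer $B\ge\max\{q^2,1/c\}$.

### 3.1 Hiding Schemes

**Definition 3.2.** A *$(d,n,K,q)$-hiding scheme* consists of $K$ efficiently computable affine maps $L_\kappa:\mathbb R^d\to\mathbb R^n$ and an efficiently samplable distribution $\mathcal W$ on $\mathbb R^n$. For every unit vector $u\in\mathbb R^d$ and every randomized algorithm making $q$ queries to $\mathrm{sign}(w\cdot x)$, there must be a distribution $\mathcal W_u$ such that:

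1. For almost every $w\sim\mathcal W_u$, there are $\kappa^*$ and $\mu>0$ such that all $x$ in the unit ball satisfy $w\cdot L_{\kappa^*}(x)=\mu\,u\cdot x$, and $w\cdot L_\kappa(x)\ge0$ for $\kappa\ne\kappa^*$.
2. The algorithm's views (coins and answers) under $w\sim\mathcal W$ and $w\sim\mathcal W_u$ are within distance $0.06$.

**Lemma 3.3.** The learner $\mathcal A$ and a $(d,n,K,q)$-hiding scheme yield a query-free $6K\varepsilon$-TDS learner for halfspaces in $\mathbb R^{d-1}$, running in time $\mathrm{poly}(n,T,1/\varepsilon)$.

*Proof.* Let $(P_0,Q_0,f)$ be the input instance. After appending a coordinate and rescaling, the points lie in the unit ball of $\mathbb R^d$ and $f(x)=\mathrm{sign}(u\cdot x)$ for a unit vector $u$. We may assume $u\cdot x\ne0$ almost surely. Indeed, lowering the threshold slightly achieves this and changes $f$ only on a set of arbitrarily small mass under $P_0$ and $Q_0$.

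> **Algorithm 1.**
> 1. PAC learn $h$ with $P_0(h\ne f)\le\varepsilon/(100T)$, with failure probability $0.001$. This takes polynomial time [DTK23].
> 2. For uniform $\kappa$, let $P$ be the law of $L_\kappa(f(x)x)$ with $x\sim P_0$, and $Q$ the law of $L_\kappa(h(x)x)$ with $x\sim Q_0$.
> 3. In one *trial*, draw $w\sim\mathcal W$ and run $\mathcal A$ on $(P,Q)$ within its time and query budgets. Label all training points $+1$ and answer queries using $w$. The trial passes if $\mathcal A$ accepts with some $H$, and an estimate of $Q(H=-1)$ is at most $3\varepsilon$. The estimate is accurate to $\varepsilon$ with probability $0.99$.
> 4. Accept with $h$ if most of a large constant number of trials pass. Otherwise reject.

Fix a successful $h$, and regard the samples as coins of $\mathcal A$. Replacing $\mathcal W$ by $\mathcal W_u$ changes any probability in a trial by at most $0.06$. After this replacement the labels $+1$ are correct by property 1, so $\mathcal A$ runs on a valid instance.

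Suppose $Q_0=P_0$. Then $P$ and $Q$ are within distance $\varepsilon/(100T)$, so at a cost of $0.01$ we may give $\mathcal A$ test samples from $P$. With probability $0.98$ it then accepts with $P(H=-1)\le\varepsilon$, which implies $Q(H=-1)\le2\varepsilon$. A trial therefore passes with probability at least $0.9$.

Suppose $Q_0(h\ne f)>6K\varepsilon$. The point $L_{\kappa^*}(h(x)x)$ is negative whenever $h(x)\ne f(x)$, so negative points have $Q$-mass more than $6\varepsilon$. An accurate $H$ then has $Q(H=-1)>5\varepsilon$. A trial therefore passes with probability at most $0.09$. ∎

### 3.2 Hiding Behind Gaussian Noise

**Lemma 3.4.** For a small enough constant $c_1$, the following holds. If $d\le n/4$ is a power of two and $q\le c_1n/(\sqrt d+\log n)$, there is a $(d,n,K,q)$-hiding scheme with $K\le nd/4$.

*Proof.* **Construction.** Index the coordinates of $\mathbb R^d$ by $G=\mathbb F_2^{\log_2 d}$. For $\alpha,\beta\in G$, define
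$$O_{\alpha\beta}\,e_\gamma=(-1)^{\beta\cdot\gamma}e_{\gamma+\alpha}.$$
These $d^2$ matrices are orthogonal matrices, and they are pairwise orthogonal in the Frobenius inner product.

Split $\mathbb R^n$ into $m=\lfloor n/(4d)\rfloor$ blocks of size $4d$, with any leftover coordinates unused by the data. For $\kappa=(i,\alpha,\beta)$, let $L_\kappa(x)$ vanish outside block $i$, and in that block equal
$$\Big(\frac{x}{8d},\ \frac{O_{\alpha\beta}x}{8d},\ e_\alpha,\ e_\beta\Big).$$
If block $i$ of $w$ is $(z,z',t,t')$, then
$$w\cdot L_\kappa(x)=\frac{(z+O_{\alpha\beta}^\top z')\cdot x}{8d}+t_\alpha+t'_\beta.\tag{1}$$

Let $\tau=\sqrt{8\ln(200n)}$ and $\mathcal W=\mathcal N(w_0,I_n)$, where $w_0$ is $\tau$ on all $t$- and $t'$-coordinates and zero elsewhere. To *plant $u$ at $\kappa=(i,\alpha,\beta)$*, draw $w\sim\mathcal W$ and overwrite part of block $i$:
$$z'\leftarrow O_{\alpha\beta}(u-z),\qquad t_\alpha\leftarrow0,\qquad t'_\beta\leftarrow0.$$
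Then (1) equals $u\cdot x/(8d)$ at $\kappa$.

With probability at least $0.99$, the original draw satisfies $\|w-w_0\|_\infty\le\tau/2$. In that event, at every other index the last two terms of (1) sum to at least $\tau/2$. The first term has magnitude at most $(\tau\sqrt d+1)/(8d)\le\tau/4$.

Let $\mathcal W_u$ be the result of planting at a uniform $\kappa$, conditioned on this event. Property 1 holds. For property 2, it suffices to prove distance $0.04$ without the conditioning.

**The likelihood ratio.** We give the algorithm the real number $v\cdot w$ for each query $v$. We may fix its coins and assume that it makes exactly $q$ orthonormal queries $v_1,\dots,v_q$. Its transcript is $y\in\mathbb R^q$, where $y_j=v_j\cdot(w-w_0)$. The transcript determines the $n\times q$ matrix $V=V(y)$ of queries. Under $\mathcal W$ we have $y\sim\mathcal N(0,I_q)$.

After planting at $\kappa$, we have $w-w_0\sim\mathcal N(b,I+A)$, where
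$$A=-J-ee^\top-e'e'^\top,\qquad b=b_0-\tau e-\tau e'.$$
Here $e,e'$ are the basis vectors of the two zeroed coordinates. The vector $b_0$ equals $O_{\alpha\beta}u$ on the $z'$-coordinates of block $i$. The symmetric matrix $J$ has $O_{\alpha\beta}$ in position $(z',z)$ of block $i$, its transpose in position $(z,z')$, and zeros elsewhere.

Put $E=V^\top AV$ and $\tilde b=V^\top b$. On the set of $y$ for which $I+E$ is positive definite, the planted transcript has the density of $\mathcal N(\tilde b,I+E)$ evaluated at $y$. Indeed, given the earlier answers, each answer has the same conditional law as if the queries had been fixed in advance. These conditional densities multiply to the stated one. The ratio $R_\kappa(y)$ of planted to unplanted density therefore satisfies
$$2\ln R_\kappa(y)=\|y\|^2-\bar y^\top(I+E)^{-1}\bar y-\ln\det(I+E),\qquad \bar y=y-\tilde b.$$

Let $Z=[\,V\mid Vy\,]$ and
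$$\Delta_\kappa(y)=\|Z^\top AZ\|_F+|\mathrm{tr}\,E|+\|Z^\top b\|.$$
Suppose $\Delta_\kappa(y)\le\delta:=0.002$. Then each of $\|E\|_F$, $\|Ey\|$, $|y^\top Ey|$, $|\mathrm{tr}\,E|$, $\|\tilde b\|$ and $|\tilde b\cdot y|$ is at most $\delta$. Using $(I+E)^{-1}\preceq I-E+2E^2$ and $\ln\det(I+E)\le\mathrm{tr}\,E$, we get
$$2\ln R_\kappa(y)\ge\big(\|y\|^2-\|\bar y\|^2\big)+\bar y^\top E\bar y-2\|E\bar y\|^2-\mathrm{tr}\,E\ge-3\delta-3\delta-3\delta-\delta.$$
Hence $R_\kappa(y)\ge0.99$.

**Most plantings are undetected.** Fix any $y$ with $\|y\|^2\le100q$. Such transcripts have probability at least $0.99$ under $\mathcal W$. Then $\|Z\|_F^2\le101q$. For at least $99\%$ of the blocks $i$, the rows $Z_i$ of $Z$ in that block satisfy
$$\|Z_i\|_F^2\le a:=10100\,q/m=O(qd/n).$$

Fix such a block and average over $(\alpha,\beta)$. The $d^2$ matrices $J$ are pairwise orthogonal with squared norm $2d$. By Bessel's inequality, $\mathbb E\langle J,X\rangle^2\le\frac2d\|X_{ii}\|_F^2$ for every matrix $X$, where $X_{ii}$ is its $i$th diagonal block. Apply this to the outer products of columns of $Z$, and to $VV^\top$:
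$$\mathbb E\|Z^\top JZ\|_F^2\le2a^2/d,\qquad \mathbb E(\mathrm{tr}\,V^\top JV)^2\le2a^2/d.$$
Bessel's inequality also gives $\mathbb E(v\cdot O_{\alpha\beta}u)^2\le\|v\|^2/d$, so $\mathbb E\|Z^\top b_0\|^2\le a/d$. Finally, $\mathbb E\|Z^\top e\|^2$ and $\mathbb E\|Z^\top e'\|^2$ are each at most $a/d$. Altogether,
$$\mathbb E\,\Delta_\kappa(y)\le 2a\sqrt{2/d}+4a/d+(1+2\tau)\sqrt{a/d}=O\Big(\frac{q\sqrt d}{n}+\sqrt{\frac{q\log n}{n}}\Big).$$

For small $c_1$ this is at most $\delta/100$, so $\Delta_\kappa(y)\le\delta$ for $99\%$ of the pairs $(\alpha,\beta)$. Averaging over $\kappa$, the planted density at $y$ is at least $0.99^3$ times the unplanted density. The distance is thus at most $1-0.99^4<0.04$. ∎

### 3.3 Hiding Behind a Secret Root

**Lemma 3.5.** Let $m=\lfloor n/(2d+3)\rfloor\ge1$, and let $B\ge q^2$ exceed a large constant. If $q\le(m/800)\log_2B$, there is a $(d,n,mB,q)$-hiding scheme.

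*Proof.* For $(i,t)\in[m]\times[B]$, let $L_{i,t}(x)$ equal $(1,t,t^2,x,tx)$ in block $i$ and zero elsewhere. To sample $\mathcal W$, choose independent uniform $\theta_i\in[B]$ and $z_i\in[-\frac1{2d},\frac1{2d}]^d$. Set block $i$ of $w$ to $(\theta_i^2,-2\theta_i,1,-\theta_iz_i,z_i)$. Then
$$w\cdot L_{i,t}(x)=(t-\theta_i)^2+(t-\theta_i)\,z_i\cdot x.$$
On the unit ball, this is zero if $t=\theta_i$ and at least $1/2$ otherwise. To sample $\mathcal W_u$, also pick a uniform block $i^*$ and add $\mu u$ to its fourth component, where $0<\mu\le1/4$ is chosen below. Property 1 holds with $\kappa^*=(i^*,\theta_{i^*})$.

Fix the algorithm's coins, so that it is a binary decision tree of depth at most $q$. Let $y_i,y_i'$ be the fourth and fifth components of block $i$ of a query $v$. Say that $v$ *hits* block $i$ if $y_i\ne0$ and $y_i'=\theta_iy_i$.

Along a fixed path, block $i$ is hit for at most $q$ values of $\theta_i$. So the probability that some path hits $m/100$ or more blocks is at most
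$$2^q\,2^m(q/B)^{m/100}\le2^{q+m}B^{-m/200}\le0.01.$$
The unplanted run is independent of $i^*$, so it hits $i^*$ with probability at most $0.02$.

Consider a query $v$ that does not hit $i^*$. If $y_{i^*}=0$, planting leaves $w\cdot v$ unchanged. Otherwise $w\cdot v$ is a nonconstant affine function of $z_{i^*}$, and so is almost surely nonzero. This holds simultaneously for the finitely many such queries in the tree.

Thus a run that does not hit $i^*$ is almost surely unchanged by planting, once $\mu$ is small enough. By dominated convergence, one choice of $\mu$ makes the probability of a change without a hit at most $0.01$, taken over the coins as well. The two views are then within distance $0.03$. ∎

*Proof of Theorem 3.1.* For (a), apply Lemmas 3.3 and 3.4 in the dimension that is the power of two in $[d+1,2d]$, padding the data with zeros. Then $K\le nd/2$. For (b), apply Lemmas 3.3 and 3.5 in dimension $d+1$. Then $K\le nB$. ∎

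### 3.4 Consequences

**Corollary 3.6.** Suppose that, for some $\delta>0$, halfspaces in $\mathbb R^n$ have a TDS learner with time $\mathrm{poly}(n,1/\varepsilon)$ and $n^{1-\delta}\mathrm{polylog}(1/\varepsilon)$ queries. Then DNFs are PAC learnable in polynomial time.

*Proof.* Given $d$ and $\varepsilon'$, let $n$ be a large enough polynomial in $d/\varepsilon'$, and let $\varepsilon=\varepsilon'/(3nd)$. Apply Theorem 3.1(a), then Fact 2.3. ∎

Sharper bounds follow from the exponential hardness of LWE [Reg09] with short secrets. The standard candidate uses truncated Gaussian secrets and errors and a sufficiently large polynomial modulus.

**Assumption 3.7.** There are a modulus $8\le p\le\mathrm{poly}(\ell)$ and distributions of a secret $s\in\mathbb Z^\ell$ and an error $e\in\mathbb Z$, with $\|s\|_1+|e|\le p/8$ always, such that the following holds. Distinguishing samples $(a,\ a\cdot s+e\bmod p)$, with $a$ uniform in $\mathbb Z_p^\ell$, from uniform samples with advantage $1/2$ requires nonuniform time $2^{\Omega(\ell)}$.

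**Corollary 3.8.** Under Assumption 3.7, the following hold for $\varepsilon$-TDS learners of halfspaces in $\mathbb R^n$, for all large $n$.

(i) For every constant $C$ and all $2^{-n}\le\varepsilon\le n^{-8}$, time $(n/\varepsilon)^C$ requires $\Omega_C\big(n\log\frac1\varepsilon/(\log\log\frac1\varepsilon)^2\big)$ queries.

(ii) There are constants $C_0,C$ such that, for $\varepsilon=n^{-C_0}$ and $C\log n\le k\le\sqrt n/C$, a learner with at most $n/(Ck)$ queries needs time $2^{\Omega(k)}$.

*Proof.* Let $1\le r\le\ell$, $J=\lceil\ell/r\rceil$ and $M=p^J$. We first show that a query-free $\frac1{4M}$-TDS learner in dimension $d=5r^2$ with time $T'$ distinguishes LWE in time $\mathrm{poly}(T',\ell,M)$.

Pad $a$ and $s$ with zeros and split them into $r$ groups of $J$ coordinates. Taking residues in $\{0,\dots,p-1\}$, define
$$A_j=\sum_{i=1}^Ja_{j,i}\,p^{J-i},\qquad S_j=\sum_{i=1}^Js_{j,i}\,p^{i-1}.$$
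In $A_jS_j$, the product $a_{j,i}s_{j,i'}$ has coefficient $p^{J-1-i+i'}$. The terms with $i'>i$ vanish modulo $M$. The terms with $i'<i$, over all groups, total at most $p^{J-1}\|s\|_1$ in magnitude.

So for an LWE sample $(a,b)$, the number $\Lambda=A\cdot S-p^{J-1}b$ lies within $M/8$ of a multiple of $M$. Since $|\Lambda|\le M^2/8+M$, one multiple $j^*M$ is the nearest with probability at least $1/M$. Adding $\lfloor p/2\rfloor$ to $b$ modulo $p$ puts $\Lambda$ more than $M/4$ away from every multiple of $M$.

Use shifted samples, labeled $+1$, for training, and unshifted samples for testing. Represent each sample by the monomials of degree one and two in $(A,b)$, of which there are at most $5r^2$. There are two cases.

- For LWE samples, the halfspace $\mathrm{sign}((\Lambda-j^*M)^2-M^2/16)$ agrees with the training labels. A successful learner rejects, or outputs a hypothesis that is negative on test mass at least $\frac3{4M}$.
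- For uniform samples, the two distributions coincide and the constant $+1$ agrees with the labels. A successful learner accepts, with negative mass at most $\frac1{4M}$.

Estimating this mass distinguishes the cases.

For (i), let $B=\lceil\varepsilon^{-1/2}\rceil\ge n^4$, $\ell=\lceil C_1\log\frac1\varepsilon\rceil$ and $r=\lceil C_2\log\ell\rceil$. Choose $C_2$ so large in terms of $C_1$ that $M\le\varepsilon^{-1/4}$. Then $6nB\varepsilon\le\frac1{4M}$.

Suppose $q\le cn(\log B)/d$. Then $q\le n^2$, so Theorem 3.1(b) applies. It gives a distinguisher with time $\varepsilon^{-O(C)}$, where the exponent does not depend on $C_1$. For large $C_1$ this contradicts the assumption. Since $d=O_C((\log\log\frac1\varepsilon)^2)$, part (i) follows.

For (ii), take $r=\ell=k$, so that $M=p\le\mathrm{poly}(n)$. For large $C_0$ and $C$, Theorem 3.1(a) applies and $3nd\varepsilon\le\frac1{4M}$. Thus $\mathrm{poly}(n,T)\ge2^{\Omega(k)}$, and $k\ge C\log n$ gives $T\ge2^{\Omega(k)}$. ∎

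## 4 A Tight Bound for Statistical Query Learners

An *SQ learner of complexity $T$* receives no samples. It may ask for the means of $T$ functions with values in $[-1,1]$, under the labeled training distribution or under $Q$. Each answer is accurate to $1/T$. In place of membership queries, we let it ask $q$ arbitrary yes/no questions about the target.

**Theorem 4.1.** There is a constant $c>0$ with the following property. Let $1/c\le1/\varepsilon\le T$, and suppose $\varrho:=\log T/\log(1/\varepsilon)\le c\sqrt n$. Consider an SQ learner of complexity $T$ for homogeneous halfspaces in $\mathbb R^n$, required to succeed only when $P$ and $Q$ have margin at least $(\varepsilon/n)^2$. Suppose it is an $\varepsilon$-TDS learner with $\varepsilon\le n^{-2}$, or an $\varepsilon$-PQ learner with $\varrho\le c/\sqrt\varepsilon$. Then
$$q\ \ge\ \frac{c\,n\log^2(1/\varepsilon)}{\log T}.$$

**Remark 4.2 (Tightness).** For $T=\mathrm{poly}(n/\varepsilon)$ and $\varepsilon\le n^{-\Omega(1)}$, the bound is $\Omega(n\log(1/\varepsilon))$. Standard binary search matches it, because margin $\rho$ needs only $O(n\log(n/\rho))$ queries and no samples.

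To see this, query each $e_i$ to get the sign $\sigma_i$ of $w_i$. Queries $\sigma_ie_i-t\sigma_je_j$ then find the largest $|w_j|$, and every ratio $|w_i|/|w_j|$ to within $\rho/(6\sqrt n)$. This gives a unit vector $\hat w$ within $\rho/3$ of $w/\|w\|$. As in [KPSV26], predict with $\hat w$ when $|\hat w\cdot x|\ge\frac23\rho\|x\|$, and abstain otherwise.

*Proof of Theorem 4.1.* **The instance.** Choose a prime $p\in[\varepsilon^{-1/4}/8,\varepsilon^{-1/4}/4]$, and the least $r$ with $p^r\ge T^{12}$. Then $r=\Theta(\varrho)$. Let $U$ be uniform on pairs $(z,b)\in\{0,\dots,p-1\}^{r}\times\{0,\dots,p-1\}$. For $s\in\{0,\dots,p-1\}^r$, put $\ell_s=s\cdot z-b$, and let $P_s$ be $U$ conditioned on $p\nmid\ell_s$.

At most $rp$ multiples of $p$ are values of $\ell_s$. So for some such multiple $j_s$, the set $E_s=\{\ell_s=j_s\}$ has $U(E_s)\ge\nu:=1/(rp^2)$. The polynomial $(\ell_s-j_s)^2-\frac12$ is negative exactly on $E_s$. It is a linear form in the $D=\binom{r+3}2$ monomials of degree at most two.

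Use $m=\lfloor n/D\rfloor\ge1$ disjoint blocks with independent uniform secrets $s_1,\dots,s_m$. The target $w$ concatenates the $m$ linear forms. The distribution $P$ picks a uniform block $i$ and places there the monomials of a sample from $P_{s_i}$. All training labels are $+1$.

Every point $x$ obtained from a pair $(z,b)$ has $|w\cdot x|\ge\frac12$ and $\|x\|\le\sqrt n\,p^2$. Also $\|w\|\le4n^{3/2}p^4$, so the margin is at least $(\varepsilon/n)^2$. Finally, $\nu\ge16\sqrt\varepsilon/r$. This is at least $16\varepsilon$ in the PQ case, and at least $16m\varepsilon$ in the TDS case, where $mr\le n\le\varepsilon^{-1/2}$.

**The oracle.** The events $p\mid\ell_s$ are pairwise independent under $U$. Hence the functions $dP_s/dU-1$ are orthogonal in $L^2(U)$, with norm at most one. By Bessel's inequality, for each $[-1,1]$-valued $\phi$, at most $T^2$ secrets satisfy
$$|P_s[\phi]-U[\phi]|>1/T.\tag{2}$$

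On a query $\phi$, the oracle permanently marks every block $i$ in which the restriction of $\phi$ satisfies (2) with $s=s_i$. It answers with the mean obtained by replacing $P_{s_i}$ by $U$ in all unmarked blocks. This answer is valid for every distribution used below.

At the end, we also apply the marking rule to $N(x)$, the probability that the output abstains or predicts $-1$ at $x$. Every unmarked block then satisfies
$$P_{s_i}[N]+U[\mathbf 1_{E_{s_i}}(1-N)]\ \ge\ U(E_{s_i})-1/T\ \ge\ \nu-\varepsilon.\tag{3}$$

**Few blocks are marked.** Fix the learner's coins. The secrets can be recovered, by replaying the run, from the following data:

- the $q$ yes/no answers;
- the step at which each block is marked, if any;
- for each marked block, the index of its secret among the at most $T^2$ solutions of (2) at that step;
- the secrets of the unmarked blocks.

So at least half of the blocks are marked with probability at most
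$$2^q(T+2)^m(T^2/p^r)^{m/2}\le2^qp^{-rm/4}.$$
Suppose $q\le\frac{rm}8\log_2p$. Then this probability is at most $0.01$. Since $rm\log p=\Omega(n\log(1/\varepsilon)/\varrho)$, it remains to show that the learner fails.

**PQ learners.** Let $Q=(P+\bar U)/2$, where $\bar U$ uses $U$ in a uniform block. If the learner succeeds, then $P[N]\le3\varepsilon$, and the second term of (3) averages to at most $2\varepsilon$ over the blocks. The left side of (3) thus averages to at most $5\varepsilon$. But it averages to at least $15\varepsilon/2$ when half of the blocks are unmarked. So the learner succeeds with probability at most $0.01$.

**TDS learners.** Run the learner with $Q=P$. With probability at least $0.97$, it accepts with $P[N]\le\varepsilon$ and leaves half of the blocks unmarked.

Let $Q_i$ be $P$ with $U$ in place of $P_{s_i}$. If $i$ is unmarked, the run on $Q_i$ is identical. As $P_{s_i}[N]\le m\varepsilon$, inequality (3) shows that its error on $Q_i$ is at least $(\nu-\varepsilon-m\varepsilon)/m>\varepsilon$. For uniform $i$, soundness therefore fails with probability at least $0.48$. ∎

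## 5 Separating TDS Learning from PQ Learning

In this section $n$ is a security parameter and $\omega(\log n)\le\lambda\le n$. Security means negligible advantage against circuits of size $\mathrm{poly}(n)$.

**Assumption 5.1.** The following exist:

- a secure pseudorandom function $F$ with $\lambda$-bit keys, inputs and outputs;
- a perfectly binding, computationally hiding commitment;
- non-interactive proofs for NP with a common reference string, having perfect completeness, perfect soundness, and adaptive multi-theorem computational zero knowledge.

The decisional linear assumption provides the proofs and commitments [GOS12]. As it implies one-way functions, it also provides $F$ with $\lambda=\lceil n^\delta\rceil$ for any constant $\delta\in(0,1)$. An exponentially secure $F$ permits any $\lambda=\omega(\log n)$.

**Theorem 5.2.** Under Assumption 5.1, there are classes $\mathcal C_n$ of polynomial-size circuits such that, for all large $n$:

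(a) for every $\varepsilon$, the class $\mathcal C_n$ has an $\varepsilon$-TDS learner with time $\mathrm{poly}(n,1/\varepsilon)$ and at most $15\lambda$ queries;

(b) no polynomial-time $0.1$-PQ learner for $\mathcal C_n$ makes at most $n$ queries.

This does not contradict Fact 2.3, which concerns query-free learners. It shows that no extension of that reduction can keep the number of queries within a fixed polynomial of the original number.

### 5.1 The Concept Class

Choose a prime $r\in[2n,4n]$. Let $I$ be the set of the $r^3$ polynomials of degree at most two over $\mathbb F_r$. Given signs $\xi\in\{\pm1\}^I$, let $a_i\in\mathbb R^{r^2}$ be $\xi_i$ times the indicator vector of the graph of $i$. We share a bit $b$ as $(b+a_i\cdot v)_{i\in I}$, with $v$ uniform in $[100n]^{r^2}$.

**Lemma 5.3.** For large $n$, there is a choice of $\xi$ such that:

(i) for every real vector $v$, at least a third of the $i\in I$ have $a_i\cdot v\ge0$;

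(ii) for every $S\subseteq I$ with $|S|\le n$, the laws of the shares indexed by $S$ for $b=0$ and $b=1$ are within distance $0.01$.

*Proof.* As $v$ varies, the $r^3$ unsigned linear forms take at most $(2r^3+1)^{r^2}$ sign patterns, by the standard count of faces in a hyperplane arrangement. For each pattern, a random $\xi$ violates (i) with probability at most $e^{-r^3/18}$, by Hoeffding's inequality. A union bound proves (i).

For (ii), note that each graph has $r\ge2n$ points and two graphs share at most two. So each $i\in S$ has a point $y_i$ on no other graph in $S$. The vector $\Delta=\sum_{i\in S}\xi_ie_{y_i}$ has $a_i\cdot\Delta=1$ for all $i\in S$. The laws of $v$ and $v+\Delta$ are within distance $|S|/(100n)$. ∎

Fix such a $\xi$. A concept is specified by a seed $\sigma\in\{0,1\}^\lambda$ and a *header* $\Gamma=(\xi,\mathsf{crs},\mathsf{com})$. Here $\mathsf{crs}$ is an honestly generated reference string and $\mathsf{com}$ is an honest commitment to $\sigma$. Define keys $k_i=F_\sigma(i)$ for $i\in I\cup\{*\}$, and set $\sigma_0=1$. Identify $\lambda$-bit strings with $\mathbb Z_{2^\lambda}$.

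Consider a nonce $\nu$, a tag $t$, and a vector $c=(c_i)_{i\in I}$. Call $(\nu,t,c)$ *well formed* if, for the keys derived from an opening of $\mathsf{com}$ and some $v\in[100n]^{r^2}$,
$$c_i=F_{k_i}(\nu)+b+a_i\cdot v\quad\text{for all }i\in I,\qquad\text{where }b=\mathbf 1\{t=F_{k_*}(\nu)\}.\tag{4}$$
This is an NP statement. The domain has two kinds of points.

- A *key point* $(i,j)\in I\times[\lambda]$ is positive if and only if the $j$th bit of $k_i$ is one.
- A *main point* $(\Gamma',\nu,t,c,\pi,j)$ has a *slot* $j\in\{0,\dots,\lambda\}$. It is positive if and only if $\Gamma'=\Gamma$, the string $\pi$ is an accepted proof of well-formedness, $t=F_{k_*}(\nu)$, and $\sigma_j=1$.

### 5.2 The TDS Learner

*Proof of Theorem 5.2(a).* Draw $\mathrm{poly}(n,1/\varepsilon)$ training examples. Suppose one is a positive main point. It reveals $\Gamma$, and $\lambda$ queries that vary its slot reveal $\sigma$. In this case accept and output $f$ itself.

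Otherwise, put $\eta=\varepsilon/(20(\lambda+1))$. Outside an event of probability $0.001$, positive main points have $P$-mass at most $\eta$, and unseen key points have $P$-mass at most $\varepsilon/8$. The second claim uses that there are only polynomially many key points. Let $h$ use the observed labels on seen key points, and equal $-1$ elsewhere.

Choose $15$ independent uniform indices $i\in I$ and read their keys with $15\lambda$ queries. Then run two tests.

1. Estimate the $Q$-mass of unseen key points to within $\varepsilon/8$. Reject if the estimate exceeds $\varepsilon/4$.
2. List the headers of $O(1/\varepsilon)$ test samples. For each listed header $\Gamma'$, slot $j$ and chosen index $i$, define a function $\psi$ as follows. On main points with header $\Gamma'$, slot $j$ and a proof accepted under $\Gamma'$, it is the representative of $c_i-F_{k_i}(\nu)$ of magnitude at most $1+100nr$, if there is one. In all other cases it is zero. With fresh samples, estimate $P[\psi]$ and $Q[\psi]$ to within $\eta$. Reject if the estimates differ by more than $2\eta$.

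If neither test rejects, accept with $h$. Polynomially many samples make all estimates accurate with probability $0.999$. Completeness follows at once.

For soundness, suppose $Q(h\ne f)>\varepsilon$ and the first test passes. Then positive main points have $Q$-mass more than $\varepsilon/2$. So $\Gamma$ is listed with probability $0.999$, and some slot $j$ with $\sigma_j=1$ carries positive points of $Q$-mass more than $10\eta$.

Consider the points $x$ with header $\Gamma$, slot $j$ and an accepted proof. By perfect soundness and binding, each satisfies (4) for some $v(x)$, and $b(x)=1$ exactly when $x$ is positive. Hence the corresponding functions $\psi_i$ satisfy
$$Q[\psi_i]-P[\psi_i]=\bar b+a_i\cdot\bar v,$$
where $\bar b\ge9\eta$ and the real vector $\bar v$ does not depend on $i$. By Lemma 5.3(i), this difference is at least $9\eta$ for a third of all indices. The learner misses all of them with probability at most $(2/3)^{15}<0.003$, and otherwise rejects. ∎

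### 5.3 The PQ Lower Bound

*Proof of Theorem 5.2(b).* Generate $\sigma$ and $\Gamma$ at random. For $b\in\{0,1\}$, let $D_b$ be the following distribution on main points with header $\Gamma$ and slot $0$. Choose $\nu$ and $v$ uniformly. Let $t=F_{k_*}(\nu)$ if $b=1$, and let $t$ be uniform among the other strings if $b=0$. Define $c$ by (4), and attach an honest proof.

Points from $D_0$ are negative and points from $D_1$ are positive. Run the learner with $P=D_0$ and $Q=(D_0+D_1)/2$. Then draw a fresh *challenge* $x^*\sim D_b$, and test whether $g(x^*)=1$ and $h(x^*)=-1$.

If the learner succeeds, this event has probability at least $0.7$ when $b=0$, and at most $0.2$ when $b=1$. The experiment thus has advantage at least $0.48$ in distinguishing the two values of $b$. We show that its advantage is at most $0.01+o(1)$, by making the following changes in order.

1. Simulate the reference string and all proofs.
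2. Replace $\mathsf{com}$ by a commitment to zero.
3. Answer $-1$ to every query at a main point.
4. Replace the keys $k_i$ and $k_*$ by independent uniform strings.
5. Replace $F_{k_*}$ by a random function, and then all sampled tags by independent uniform strings.
6. Let $S$ be the set of $i\in I$ for which some bit of $k_i$ was queried. In the challenge, replace $c_i$ by a uniform string for every $i\notin S$.

Steps 1 and 2 have negligible effect by zero knowledge and hiding. After step 3, the seed $\sigma$ is used only to derive keys, so step 4 has negligible effect by pseudorandomness. So does the first half of step 5. Its second half matters only if two nonces collide or a uniform tag equals the correct one. This has probability $\mathrm{poly}(n)2^{-\lambda}$.

Step 3 matters only if a query contains a correct tag. Queries precede all samples from $D_1$. So after step 5 the queries are independent of the random function, and this event has probability at most $n2^{-\lambda}$. The experiment can detect the event efficiently. Its probability was therefore negligible after step 3 as well.

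For step 6, treat one index $i$ at a time. The two adjacent experiments are identical on the event $i\in S$, which is decided before the challenge is drawn. A reduction with oracle access to $F_{k_i}$ can run either experiment, stopping with output zero if a bit of $k_i$ is queried. If the oracle is a random function, the two experiments coincide unless the challenge nonce has appeared before. Each index therefore contributes a negligible amount.

In the final experiment, the challenge depends on $b$ only through $(b+a_i\cdot v)_{i\in S}$. Here $v$ is fresh and $|S|\le n$. By Lemma 5.3(ii), the advantage is at most $0.01$, a contradiction. ∎

## Discussion

Our halfspace bound is tight up to constants for polynomial-complexity SQ learners with margin $(\varepsilon/n)^2$ and polynomially small error. For general algorithms the lower bounds are conditional, and we do not prove a matching polynomial-time upper bound without a margin. We also have no algorithm matching the tradeoff at superpolynomial running times. Do $\widetilde O(n/k)$ queries suffice in time $2^{\widetilde O(k)}$?

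The class in Theorem 5.2 is built for the purpose. It remains open whether the two models have different query complexity for a natural class, such as halfspaces at constant error.

## Appendix A: Removing Logarithmically Many Queries

**Proposition A.1.** For any class, a $q$-query $\varepsilon$-TDS learner with time $T$ yields a query-free $6\varepsilon$-TDS learner with time $2^q\,\mathrm{poly}(T,1/\varepsilon)$.

With Fact 2.3, a polynomial-time TDS learner making $O(\log n)$ queries gives a polynomial-time PQ learner making none. So the condition $\lambda=\omega(\log n)$ in Theorem 5.2 cannot be relaxed.

*Proof.* Fix the samples and coins of the query phase. Each of the $2^q$ answer strings defines a query-free algorithm for the test phase. Call such an algorithm *good* if it fails with probability at most $0.1$ on each of the test distributions $P$ and $Q$. By Markov's inequality, the true answers give a good algorithm with probability at least $0.6$. Ten repetitions give a list that contains a good algorithm with probability $0.999$.

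Run each listed algorithm a constant number of times with test samples from $P$, and validate the outputs on labeled data. With high probability this gives an $h$ with $P(h\ne f)\le2\varepsilon$.

Say that a run on a distribution $D$ *passes* if it accepts with a hypothesis whose disagreement with $h$ under $D$, estimated to within $\varepsilon$, is at most $4\varepsilon$. For every listed algorithm, estimate the passing probabilities under $P$ and $Q$ to within $0.1$. Accept with $h$ if the two estimates always differ by at most $0.3$.

If $Q=P$, the probabilities are equal and we accept. If $Q(h\ne f)>6\varepsilon$, a good algorithm passes with probability at least $0.89$ under $P$ and at most $0.11$ under $Q$, so we reject. ∎
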